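# A Short Proof for High Dimensional Robust Sparse Regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** Liu, Shen, Li and Caramanis showed that a robust form of Iterative Hard Thresholding solves sparse linear regression in polynomial time, even when a constant fraction of the covariates and responses is adversarial. We give a short, self-contained proof of their meta-theorem and of the recovery guarantees they derive from it: error $\widetilde O(\sigma\epsilon)$ for identity covariance and $\widetilde O(\sigma\sqrt\epsilon)$ for unknown covariance. The proof involves no robust mean estimation. A gradient sample is a covariate times a residual, and it suffices to bound the second moment of each factor from above. One semidefinite program does this for the covariates, sorting does it for the residuals, and Cauchy–Schwarz combines the two. The same calculation covers both covariance models and needs no sample splitting. Its only probabilistic input is the textbook bound on the singular values of a Gaussian matrix.

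## 1 Introduction

Sparse regression asks for a $k$-sparse vector $\beta^*\in\mathbb R^d$ given far fewer than $d$ samples $y_i=x_i^\top\beta^*+\xi_i$. In the robust version, an adversary inspects the samples and overwrites an $\epsilon$-fraction of them, covariates included. Each corrupted point can look typical on its own, while together they hide the support of $\beta^*$.

Liu, Shen, Li and Caramanis [13] gave a polynomial time algorithm that tolerates constant $\epsilon$ and has error proportional to the noise level $\sigma$. Their main theorem, which they call the meta-theorem, states that Iterative Hard Thresholding (IHT) [5] ends up as accurate as the gradient estimator it is given. They then construct two such estimators, one for identity covariance and one for unknown sparse covariance. Most of their proof concerns these constructions.

In this paper we prove both halves directly. The meta-theorem reduces to the norm of a $2\times2$ matrix. The gradient estimate reduces to two one-sided quadratic inequalities.

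### 1.1 Related work

**Robust sparse regression.** Trimmed inner products tolerate an outlier fraction of roughly $1/\sqrt k$ [6]. Balakrishnan, Du, Li and Singh [2] reached constant $\epsilon$ through robust sparse mean estimation, with an error that grows with $\|\beta^*\|_2$. The proof in [13] removes this dependence by applying mean estimation to the gradients at every step. It requires a formula for the covariance of the gradients, smoothness of that formula, and concentration of fourth-order moments. It then uses the ellipsoid analysis of [2] for identity covariance, and a randomized filter with a martingale argument for unknown covariance.

Later proofs, by Sasai and Fujisawa [15] and by Liu and Novikov [11], reweight the covariates and then minimize an $\ell_1$-penalized Huber loss. They cover more general distributions. In particular, [15] already avoids sample splitting and covariance sparsity, and its error bounds are smaller than ours by a factor $\sqrt{\log(1/\epsilon)}$. This route has to control a non-quadratic loss uniformly over approximately sparse vectors, for which [15] uses generic chaining. We only ever evaluate bilinear forms at exactly sparse vectors. Our contribution is this simplification; we claim no new rate.

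**Covariate filtering and trimming.** Trimming large residuals is classical, and was analyzed for corrupted responses by Bhatia, Jain and Kar [4]. The idea of first filtering the covariates is due to Pensia, Jog and Loh [14]. The argument closest to ours is that of Awasthi, Das, Kong and Sen [1] for dense regression with known covariance. They compare the retained outliers with the discarded inliers and apply Cauchy–Schwarz at a stationary point of the trimmed loss. We use that idea at every sparse point and in every sparse direction.

Splitting a second moment into added and removed parts is standard in robust estimation [8]. Our semidefinite program is a dual form of the Sparse PCA relaxation [7] that underlies [2, 13, 15]. Certifying sparse eigenvalues by an entrywise small perturbation appears in [3, 7].

**Hard thresholding.** The proof of the meta-theorem in [13] imports a sharp thresholding bound of Shen and Li [16], which Yang, Shen and Sanghavi [18] later proved more concisely. We derive the same constant in a few lines and then use the same recursion as [13]. Measuring the gradient error only in sparse directions is in the spirit of [12].

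### 1.2 Main contributions

- We prove the meta-theorem [13, Theorem 2.1] from first principles, with the same algorithm, step size and thresholding level, and under a weaker requirement on the gradients (Theorem 2.1).

- We give one deterministic gradient estimator that is accurate at all sparse parameters simultaneously (Theorem 3.1). Its analysis consists of a union bound and three short steps. It needs neither $\sigma$ nor the norm of the true gradient, whereas the estimators of [13] use a threshold that depends on both.

- We deduce all three recovery guarantees of [13] (Corollary 3.1, Corollary 4.1 and Theorem 5.1 there), with no loss in sample size, error or confidence. Those statements name the ellipsoid and filtering subroutines. We replace these subroutines and do not reanalyze them.

### 1.3 Setup, notation and outline

**Model 1.1.** The authentic samples $z_i=(x_i,y_i)\in\mathbb R^{d+1}$, $i\in[n]$, are i.i.d. with $y_i=x_i^\top\beta^*+\xi_i$. Here $\beta^*$ is $k$-sparse, and $x_i\sim\mathcal N(0,\Sigma)$ and $\xi_i\sim\mathcal N(0,\sigma^2)$ are independent. The covariance satisfies $\Sigma_{jj}\le1$ and $\mu_\alpha I\preceq\Sigma\preceq\mu_\beta I$. As in [13], $\mu_\alpha$ and $\mu_\beta$ are positive constants available to the algorithm.

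**Definition 1.1 ($\epsilon$-corrupted samples).** We observe $\tilde z_i=(\tilde x_i,\tilde y_i)$, $i\in[n]$, where $\tilde z_i=z_i$ outside a set $\mathcal B$ of at most $m=\lfloor\epsilon n\rfloor$ indices. The set $\mathcal B$ and the values on it may depend arbitrarily on the authentic samples.

**Notation.** Throughout,
$$\kappa=\mu_\beta/\mu_\alpha,\qquad k'=\lceil\kappa^2k\rceil,\qquad s=k+k'.$$
The operator $\mathsf P_j$ keeps $j$ entries of largest magnitude and zeroes the rest, with ties broken arbitrarily. We write $u_S$ for the restriction of $u$ to $S$, and $\|E\|_\infty$ for the largest absolute entry of a matrix. We use the norm
$$\|u\|_{(j)}=\max_{|S|\le j}\|u_S\|_2=\max\{\langle v,u\rangle:\ \|v\|_2=1,\ \|v\|_0\le j\}\le\|u\|_2.$$
The constants $C$ and $\epsilon_0$, and those in $O(\cdot)$, depend only on $\mu_\alpha$ and $\mu_\beta$. A tilde on $O$ or $\Omega$ hides logarithmic factors.

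Section 2 states the meta-theorem. Sections 3 and 4 give the gradient estimator and its consequences. The complete proofs are in Appendices A–C.

## 2 Hard thresholding with inexact gradients

The population gradient of the squared loss is
$$G(\beta)=\mathbb E\,x_i(x_i^\top\beta-y_i)=\Sigma(\beta-\beta^*).$$
Robust IHT replaces it by an estimate.

> **Algorithm 1: Robust IHT [13].**
>
> 1. Set $\beta^0=0$.
> 2. For $t=0,\dots,T-1$, obtain an estimate $\widehat G^t$ of $G(\beta^t)$ and set $\beta^{t+1}=\mathsf P_{k'}\big(\beta^t-\widehat G^t/\mu_\beta\big)$.
> 3. Return $\beta^T$.

**Definition 2.1 ($\psi$-RSGE [13]).** A *robust sparse gradient estimator* takes a sparse $\beta$ and $n(k,d,\epsilon,\nu)$ corrupted samples. With probability at least $1-\nu$, it returns $\widehat G$ such that
$$\|\widehat G-G(\beta)\|_2^2\le\alpha\|G(\beta)\|_2^2+\psi.$$

Both $\alpha$ and $\psi$ depend on $\epsilon$. Exactly as in [13, Appendix A], $\epsilon$ is taken small enough that $\sqrt\alpha\le1/(2\kappa)$.

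### 2.1 Linear convergence and parameter recovery

Part (b) below is the main theorem of [13]. Part (a) is the deterministic form that we use later.

**Theorem 2.1 (Meta-theorem).**

*(a) Suppose that for all $t<T$,*
$$\|\widehat G^t-G(\beta^t)\|_{(s)}\le\frac{\mu_\alpha}{2}\|\beta^t-\beta^*\|_2+\sqrt\psi.\tag{1}$$
*Then*
$$\|\beta^T-\beta^*\|_2\le\Big(1-\frac1{8\kappa^2}\Big)^T\|\beta^*\|_2+\frac{16\kappa^2}{\mu_\beta}\sqrt\psi.\tag{2}$$

*(b) Run Algorithm 1 with a $\psi$-RSGE, using a fresh batch of $n(k,d,\epsilon,\nu/T)$ $\epsilon$-corrupted samples at each step, and thus $T\cdot n(k,d,\epsilon,\nu/T)$ samples in all. For a suitable $T=\Theta\big(\log(\|\beta^*\|_2/\sqrt\psi)\big)$, we have $\|\beta^T-\beta^*\|_2=O(\sqrt\psi)$ with probability at least $1-\nu$.*

The proof is in Appendix A. Condition (1) involves only $s$ coordinates at a time, so we can verify it from few samples even when $G(\beta^t)$ is dense.

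## 3 Robust sparse regression with near-optimal error

### 3.1 Gradient estimation via reweighting and trimming

Fix $\nu\in(0,1)$ and put
$$L=\log\frac{6(d+1)}{\nu},\qquad\gamma=10\sqrt{L/n},\qquad\delta=30\,\epsilon\log(1/\epsilon)+s\gamma^2.$$

> **Algorithm 2: Gradient estimation.**
>
> *Once, before the first iteration.* Solve the following program to additive accuracy $\gamma$, over $w\in[0,1]^n$ and symmetric $E\in\mathbb R^{d\times d}$:
> $$\min\ \lambda_{\max}\Big(\frac1n\sum_iw_i\tilde x_i\tilde x_i^\top-E\Big)\quad\text{subject to}\quad\sum_i(1-w_i)\le m,\quad\|E\|_\infty\le\gamma.\tag{3}$$
>
> *At a query point $\beta$.* Let $\mathcal R$ index the $m$ largest residuals $|\tilde x_i^\top\beta-\tilde y_i|$, and return
> $$\widehat G(\beta)=\frac1n\sum_{i\notin\mathcal R}w_i\,\tilde x_i(\tilde x_i^\top\beta-\tilde y_i).$$

Program (3) minimizes the top eigenvalue of an affine matrix function over an explicit polytope. It is a semidefinite program and can be solved to this accuracy in polynomial time [10]. Each query then takes $O(nd)$ arithmetic operations.

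**Theorem 3.1.** *Let $0<\epsilon\le1/3$ and $n\ge10sL$. With probability at least $1-\nu$, for every $\epsilon$-corruption and every $k'$-sparse $\beta$,*
$$\|\widehat G(\beta)-G(\beta)\|_{(s)}\le C\rho\,\big(\|\beta-\beta^*\|_2+\sigma\big),\qquad\text{where}\quad\rho=\sqrt s\,\gamma+\sqrt{\delta\,(\delta+s\gamma+\kappa-1)}.$$

The proof is in Appendix B, and the idea is as follows. The sample we use arises from the authentic one by removing a little mass and adding outliers. The removed mass has a small second moment in every sparse direction. So in any such direction where the total second moment has barely grown, the outliers also have a small second moment. Program (3) limits this growth for the covariates, and trimming prevents it for the residuals.

### 3.2 Statistical guarantees

When $\Sigma=I_d$ we take $\mu_\alpha=\mu_\beta=1$, and the term $\kappa-1$ vanishes.

**Corollary 3.1.** *Let $\Sigma=I_d$, $0<\epsilon\le\epsilon_0$ and $n\ge k^2L/\epsilon^2$. Run Algorithm 1 with $\widehat G^t=\widehat G(\beta^t)$ from Algorithm 2, using the same $n$ samples at every step. With probability at least $1-\nu$, for all $T$,*
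$$\|\beta^T-\beta^*\|_2\le(7/8)^T\|\beta^*\|_2+O\big(\sigma\epsilon\log(1/\epsilon)\big).$$

Thus $T=\Theta\big(\log(\|\beta^*\|_2/(\sigma\epsilon))\big)$ steps give error $\widetilde O(\sigma\epsilon)$, which is optimal up to the logarithm [9]. This is the guarantee of [13, Corollary 3.1], without its factor $T$ in the sample size. When $\sigma=0$, the iterates converge geometrically to $\beta^*$ itself. This is exact recovery in the sense of [13], now from a fixed sample.

**Remark 3.1.** For $\Sigma=I_d$, Algorithm 2 also yields an RSGE in the sense of Definition 2.1. The vector $G=\beta-\beta^*$ is $s$-sparse, so Lemma A.1 below gives
$$\|\mathsf P_s(\widehat G)-G\|_2\le2\|\widehat G-G\|_{(2s)}\le4\|\widehat G-G\|_{(s)}.$$
Hence $\mathsf P_s(\widehat G)$ is an RSGE with $\alpha=O(\rho^2)$ and $\psi=O(\rho^2\sigma^2)$.

## 4 Robust sparse regression when the covariance is unknown

Algorithm 2 never refers to $\Sigma$, so this case needs no further argument.

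**Corollary 4.1.** *Let $\Sigma$ be any covariance allowed by Model 1.1. Let $0<\epsilon\le\epsilon_0$ and $n\ge(k^2+k/\epsilon)L$. With probability at least $1-\nu$, the algorithm of Corollary 3.1 satisfies, for all $T$,*
$$\|\beta^T-\beta^*\|_2\le\Big(1-\frac1{8\kappa^2}\Big)^T\|\beta^*\|_2+O\Big(\sigma\sqrt{\epsilon\log(1/\epsilon)}\Big).$$

Taking $T=\Theta\big(\log(\|\beta^*\|_2/(\sigma\sqrt\epsilon))\big)$ gives error $\widetilde O(\sigma\sqrt\epsilon)$. Theorem 5.1 of [13] obtains this error from $\widetilde\Omega\big(r^2k^2\log(dT/\nu)/\epsilon\big)\cdot T$ samples, assuming that each row of $\Sigma$ is $r$-sparse. Corollary 4.1 of [13] is its counterpart for $\Sigma=I_d$. Both guarantees follow from the bound above.

## A Proof of the meta-theorem

The constant in the following lemma is that of [16].

**Lemma A.1.** *Let $1\le k\le k'$ be any integers and let $\theta\ge\sqrt{k/k'}$. For every $u\in\mathbb R^d$ and every $k$-sparse $\beta^*$,*
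$$\|\mathsf P_{k'}(u)-\beta^*\|_2\le\lambda\,\|u-\beta^*\|_{(k+k')},\qquad\lambda=\frac\theta2+\sqrt{1+\frac{\theta^2}4}.$$

*Proof.* The case $k'\ge d$ is trivial. Otherwise let $e=u-\beta^*$, let $S$ be the set of $k'$ retained coordinates, and let $K$ be the support of $\beta^*$. Put $M=K\setminus S$, $F=S\setminus K$ and $j=|S\cap K|$. Then
$$|M|\le k-j\le\frac k{k'}(k'-j)\le\theta^2|F|.$$
No entry of $u_M$ is larger in magnitude than any entry of $u_F$, and $u_F=e_F$. Hence $\|u_M\|_2\le\theta\|e_F\|_2\le\theta\|e_S\|_2$. Since $\beta^*_M=u_M-e_M$,
$$\|\mathsf P_{k'}(u)-\beta^*\|_2=\sqrt{\|e_S\|_2^2+\|\beta^*_M\|_2^2}\le\left\|\begin{pmatrix}1&0\\ \theta&1\end{pmatrix}\begin{pmatrix}\|e_S\|_2\\ \|e_M\|_2\end{pmatrix}\right\|_2.$$
The singular values of this matrix have product $1$ and sum of squares $2+\theta^2$, so the larger one is $\lambda$. Finally, $S$ and $M$ are disjoint and $|S\cup M|\le k+k'$. ∎

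*Proof of Theorem 2.1.* (a) Put $h^t=\beta^t-\beta^*$ and $u=\beta^t-\widehat G^t/\mu_\beta$. Then
$$u-\beta^*=(I-\Sigma/\mu_\beta)h^t-\big(\widehat G^t-G(\beta^t)\big)/\mu_\beta.$$
Let $\theta=1/\kappa$, so that $\|I-\Sigma/\mu_\beta\|_{\rm op}\le1-\theta$. Lemma A.1 and (1) give
$$\|h^{t+1}\|_2\le\lambda\Big(1-\frac\theta2\Big)\|h^t\|_2+\frac{\lambda\sqrt\psi}{\mu_\beta}\le\Big(1-\frac{\theta^2}8\Big)\|h^t\|_2+\frac{2\sqrt\psi}{\mu_\beta},$$
where we used $\lambda\le1+\theta/2+\theta^2/8\le2$. Summing the geometric series proves (2).

(b) Each call fails with probability at most $\nu/T$, so all $T$ calls succeed with probability at least $1-\nu$. A successful call has Euclidean error at most $\sqrt\alpha\,\mu_\beta\|h^t\|_2+\sqrt\psi$. Since $\sqrt\alpha\,\mu_\beta\le\mu_\alpha/2$, this implies (1). The first term of (2) is at most $\sqrt\psi$ once $T\ge8\kappa^2\log(\|\beta^*\|_2/\sqrt\psi)$. ∎

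**Remark A.1.** The proof in [13] bounds the same factor $\lambda(1-\theta/2)$ by $1-1/(10\kappa)$. That bound is slightly too strong: at $\kappa=2$ the factor exceeds $0.96$. The theorem is unaffected, because $\kappa$ is a constant.

## B Proofs for the gradient estimator

For the authentic samples, write
$$\Gamma=\mathbb E\,z_iz_i^\top,\qquad\widehat\Gamma=\frac1n\sum_iz_iz_i^\top,\qquad\|a\|_\Gamma^2=a^\top\Gamma a.$$

### B.1 Concentration bounds for the authentic samples

We use one standard fact [17, Corollary 5.35]. Let $W$ be a $p\times\ell$ matrix of independent standard Gaussians, and let $t\ge0$. With probability at least $1-2e^{-t^2/2}$, every unit vector $v$ satisfies $\big|\|Wv\|_2-\sqrt p\big|\le\Delta$, where $\Delta=\sqrt\ell+t$. On that event,
$$\|W^\top W-pI\|_{\rm op}\le2\sqrt p\,\Delta+\Delta^2.\tag{4}$$

**Lemma B.1.** *Let $0<\epsilon\le1/3$ and $n\ge10sL$. With probability at least $1-\nu$, both of the following hold.*

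*(i) For $j\in\{1,s\}$ and all $j$-sparse $a,b\in\mathbb R^{d+1}$,*
$$|a^\top(\widehat\Gamma-\Gamma)b|\le\sqrt j\,\gamma\,\|a\|_\Gamma\|b\|_\Gamma.$$

*(ii) For all $s$-sparse $a\in\mathbb R^{d+1}$ and all $q\in[0,1]^n$ with $\sum_iq_i\le3m$,*
$$\frac1n\sum_iq_i\langle z_i,a\rangle^2\le\delta\|a\|_\Gamma^2.$$

*Proof.* Fix $p$ and $\ell$. Consider a set $S$ of $p$ samples and a nonempty set $J$ of at most $\ell$ coordinates. The corresponding block of the data matrix is distributed as $W(\Gamma_{JJ})^{1/2}$, with $W$ a standard Gaussian $p\times|J|$ matrix. There are at most $\binom np(d+1)^\ell$ such blocks. Apply (4) to each of them with $t^2=2\ell L+2\log\binom np$. Except with probability $2(\nu/6)^\ell\le\nu/3$, we get
$$\Big|\sum_{i\in S}\langle z_i,a\rangle\langle z_i,b\rangle-p\,a^\top\Gamma b\Big|\le(2\sqrt p\,\Delta+\Delta^2)\|a\|_\Gamma\|b\|_\Gamma\tag{5}$$
whenever $|S|=p$ and the supports of $a$ and $b$ together have at most $\ell$ elements. Since $L\ge2$, we have $\Delta^2\le2\ell+2t^2\le5\ell L+4\log\binom np$. We use (5) for three pairs $(p,\ell)$.

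For (i), take $(p,\ell)=(n,2j)$. Then $\Delta^2\le10jL\le n$, so $(2\sqrt n\,\Delta+\Delta^2)/n\le3\Delta/\sqrt n\le\sqrt j\,\gamma$.

For (ii), we may assume $m\ge1$, and we take $(p,\ell)=(3m,s)$. The sum $\sum_iq_i\langle z_i,a\rangle^2$ is at most the sum of the $3m$ largest values $\langle z_i,a\rangle^2$. By (5), this is at most $(\sqrt{3m}+\Delta)^2\|a\|_\Gamma^2$. Since $\log\binom n{3m}\le3\epsilon n\log\frac e{3\epsilon}\le3\epsilon n\log\frac1\epsilon$,
$$(\sqrt{3m}+\Delta)^2\le6m+2\Delta^2\le6\epsilon n+10sL+24\epsilon n\log(1/\epsilon)\le\delta n.\qquad∎$$

### B.2 Proof of Theorem 3.1

Assume the conclusions of Lemma B.1. The rest of the argument is deterministic.

Fix a $k'$-sparse $\beta$ and an $s$-sparse unit vector $v\in\mathbb R^d$. Put $a=(v,0)$ and $b=(\beta,-1)$. Both vectors are $s$-sparse, and
$$\|a\|_\Gamma^2\le\mu_\beta,\qquad\|b\|_\Gamma^2\le\mu_\beta\|\beta-\beta^*\|_2^2+\sigma^2.\tag{6}$$
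Let $w_i'=0$ for $i\in\mathcal R$ and $w'_i=w_i$ otherwise. Define
$$D=\frac1n\sum_iw_i'\tilde z_i\tilde z_i^\top-\widehat\Gamma.$$
For any $z=(x,y)$ we have $\langle z,a\rangle=x^\top v$ and $\langle z,b\rangle=x^\top\beta-y$. Therefore
$$\langle v,\widehat G(\beta)-G(\beta)\rangle=a^\top(\widehat\Gamma-\Gamma)b+a^\top Db.\tag{7}$$
Lemma B.1(i) handles the first term. For the second, we first bound $a^\top Da$ and $b^\top Db$ from above.

**Step 1: the covariates.** Let $\widehat\Sigma=\frac1n\sum_ix_ix_i^\top$ and $E^\circ=\widehat\Sigma-\Sigma$. Lemma B.1(i) with $j=1$, together with the bound on the diagonal of $\Sigma$, gives $\|E^\circ\|_\infty\le\gamma$. So the indicator of $[n]\setminus\mathcal B$ and the matrix $E^\circ$ are feasible for (3). Their objective value is at most $\lambda_{\max}(\widehat\Sigma-E^\circ)\le\mu_\beta$. For the computed pair $(w,E)$ we thus have
$$\frac1n\sum_iw_i\tilde x_i\tilde x_i^\top\preceq(\mu_\beta+\gamma)I+E,\qquad\text{while}\qquad\widehat\Sigma\succeq\mu_\alpha I+E^\circ.$$
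Since $w'\le w$ and $v^\top(E-E^\circ)v\le2\gamma\|v\|_1^2\le2s\gamma$, it follows that
$$a^\top Da\le\tau:=\mu_\beta-\mu_\alpha+3s\gamma.$$

**Step 2: the residuals.** Deleting the $m$ largest squared residuals leaves no more than deleting those in $\mathcal B$. Hence
$$\sum_iw_i'\langle\tilde z_i,b\rangle^2\le\sum_{i\notin\mathcal R}\langle\tilde z_i,b\rangle^2\le\sum_{i\notin\mathcal B}\langle\tilde z_i,b\rangle^2\le\sum_i\langle z_i,b\rangle^2.$$
This says that $b^\top Db\le0$.

**Step 3: Cauchy–Schwarz.** Write $D=D_+-D_-$, where
$$D_+=\frac1n\sum_{i\in\mathcal B}w_i'\tilde z_i\tilde z_i^\top,\qquad D_-=\frac1n\sum_iq_iz_iz_i^\top,\qquad q_i=\begin{cases}1,&i\in\mathcal B,\\1-w_i',&i\notin\mathcal B.\end{cases}$$
Both matrices are positive semidefinite. Also $\sum_iq_i\le|\mathcal B|+|\mathcal R|+\sum_i(1-w_i)\le3m$, so Lemma B.1(ii) gives
$$a^\top D_-a\le\delta\mu_\beta,\qquad b^\top D_-b\le\delta\|b\|_\Gamma^2.$$
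Since $D_+=D_-+D$, Steps 1 and 2 transfer these bounds to the outliers:
$$a^\top D_+a\le\delta\mu_\beta+\tau,\qquad b^\top D_+b\le\delta\|b\|_\Gamma^2.$$
By Cauchy–Schwarz for each of the two forms,
$$|a^\top Db|\le|a^\top D_+b|+|a^\top D_-b|\le2\sqrt{\delta(\delta\mu_\beta+\tau)}\;\|b\|_\Gamma.$$

Substituting into (7) and maximizing over $v$, we obtain
$$\|\widehat G(\beta)-G(\beta)\|_{(s)}\le\Big(\sqrt{s\mu_\beta}\,\gamma+2\sqrt{\delta(\delta\mu_\beta+\tau)}\Big)\|b\|_\Gamma.$$
The theorem follows from (6) and $\tau=\mu_\alpha(\kappa-1)+3s\gamma$. ∎

## C Proofs of the recovery guarantees

*Proof of Corollaries 3.1 and 4.1.* We have $s=O(k)$, and in both corollaries $n\ge kL/\epsilon$. So Theorem 3.1 applies once $\epsilon_0$ is small. In both cases $s\gamma^2=O(\epsilon)$, and hence $\delta=O(\epsilon\log(1/\epsilon))$.

- In Corollary 3.1, $\kappa=1$ and $\sqrt s\,\gamma\le s\gamma=O(\epsilon)$. Thus $\rho=O(\epsilon\log(1/\epsilon))$.
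- In Corollary 4.1, $s\gamma=O(1)$ and $\sqrt s\,\gamma=O(\sqrt\epsilon)$. Thus $\rho=O\big(\sqrt{\epsilon\log(1/\epsilon)}\big)$.

Choose $\epsilon_0$ small enough that $C\rho\le\mu_\alpha/2$. Every iterate is $k'$-sparse, and Theorem 3.1 holds for all such vectors at once. So (1) holds at every step with $\sqrt\psi=C\rho\sigma$, and (2) gives both corollaries. ∎
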